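# Extended Reverse Convex Programming: The Optimal Size of Quadratic Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Bunin showed that a factorable nonlinear program with Lipschitz components can be approximated to any precision $\varepsilon$ by a reverse convex program. His construction uses on the order of $1/\varepsilon$ concave quadratic constraints. This paper determines how many such constraints are needed in the worst case, on a box of fixed dimension $n$ and up to constant factors. For Bunin's class the answer is $\varepsilon^{-1/4}$. Without factorability, it is $\varepsilon^{-n/(4r)}$ for functions of Hölder smoothness $r$, and $(\log(1/\varepsilon))^{\max\{1,(n+1)/4\}}$ for analytic functions. In the Hölder case, the trade-off between constraints, variables and coefficient length is also determined, once these exceed mild thresholds. For a factorable problem with analytic components, $(n+o(1))\log_2(1/\varepsilon)$ constraints suffice, and the leading constant is optimal to within a factor of two. The results concern the size of a formulation rather than its solution time, and coefficients are unrestricted unless stated otherwise.

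**Keywords** Reverse convex programming · Concave quadratic constraints · Factorable programming · Extended formulations · Metric entropy

## 1 Introduction

This paper deals with reverse convex programming (RCP) problems of the form

$$\begin{array}{ll}\underset{z}{\text{minimize}} & c^Tz\\ \text{subject to} & g_i(z)\le 0,\quad i=1,\dots,m,\end{array}\tag{1}$$

where $z\in\mathbb R^N$, every $g_i$ is concave, and a linear equality counts as two inequalities. Two assumptions are in force unless stated otherwise:

A1. Every $g_i$ is a polynomial of degree at most two.

A2. The feasible set is compact.

Such a problem is said to be of *type* $\gamma=2$. If all the $g_i$ are separable, it is also of type $\gamma=1$. A problem of type $\gamma$ thus has $O(mN^\gamma)$ coefficients.

Problem (1) will serve to approximate the nonlinear programming (NLP) problem

$$\begin{array}{ll}\underset{x\in X}{\text{minimize}} & f_0(x)\\ \text{subject to} & g_{0,i}(x)\le 0,\quad i=1,\dots,n_{g0}\\ & h_{0,i}(x)=0,\quad i=1,\dots,n_{h0},\end{array}\tag{2}$$

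with $X=[0,1]^n$.

The idea goes back to Zangwill [23] and Rozvany [16]. Bunin [3, Theorem 5 and Corollary 1] proved that any precision $\varepsilon$ is attainable when the functions in (2) are sums and products of univariate Lipschitz functions of affine forms, plus concave terms that are kept unchanged. Each univariate component is replaced by $O(1/\varepsilon)$ concave parabolas [3, Theorem 4]. Twice continuously differentiable functions are treated in [4]. Göß, Burlacu and Martin [9] approximate a general Lipschitz function by $O(\varepsilon^{-n})$ paraboloids without auxiliary variables; see also [8].

Since a binary restriction can be written with concave constraints [15], mixed-integer formulations supply further approximations. Those of Dong and Luo [6] and of Beach, Hildebrand and Huchette [2] spend $O(\log(1/\varepsilon))$ constraints on each square in a quadratic problem. A ReLU network has a mixed-binary description with a bounded number of constraints per unit. The network rates of [13, 17, 21, 22] therefore give about $\varepsilon^{-n/(2r)}$ constraints for functions of smoothness $r$. These works do not determine the size required of a quadratic RCP problem with auxiliary variables.

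That size is determined here. With $L=\log_2(1/\varepsilon)$, the least number of constraints that suffices in the worst case has the following exact order.

| Functions in (2) | Concave quadratics | Separable concave quadratics |
|---|---|---|
| Factorable, Lipschitz components | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/3}$ |
| Hölder smoothness $r>0$ | $\varepsilon^{-n/(4r)}$ | $\varepsilon^{-n/(3r)}$ |
| Analytic | $L^{\max\{1,(n+1)/4\}}$ | $L^{\max\{1,(n+1)/3\}}$ |

The first two rows follow from a finer statement. Suppose that $N$ exceeds a constant, that $m\ge2N$, and that the coefficients have $B$ bits, with $B$ at least a constant multiple of $\log m$. The best precision for smoothness $r$ is then of order

$$\big(mN^\gamma\min\{B,\ N\log(m/N)\}\big)^{-r/n}.$$

Here $N\log(m/N)$ is, up to a constant factor, the logarithm of the number $\binom mN$ of candidate active sets. It measures how many bits of each coefficient an RCP problem can put to use.

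Several ingredients are borrowed. Storing many values in one coefficient is the bit-extraction idea of Bartlett, Maiorov and Meir [1], brought into approximation theory by Yarotsky [21]. The dictionary of fine-scale shapes in Section 3 follows [20]. Counting by means of Warren's theorem [19] follows Goldberg and Jerrum [7]. The work here consists in carrying out these ideas with concave quadratics and without logarithmic losses. For analytic functions it also relies on a multiplication rule that needs two constraints at any precision.

Section 2 defines approximation and proves two lower-bound lemmas. Section 3 treats finite smoothness, including the class of [3]. Section 4 treats analytic and related functions, and Section 5 discusses limitations.

## 2 Limits of RCP Approximation

Throughout, logarithms are binary, $\varepsilon$ is sufficiently small, and $L=\log(1/\varepsilon)$. Implied constants may depend on $n$, on the number of functions in (2), and on the function class or factorable expressions under consideration. They never depend on $\varepsilon$, $N$, $m$ or $B$. For $m\ge2N$, set

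$$\Lambda=N\log(m/N),\qquad\text{so that}\qquad \max\{N,\log m\}\le\Lambda\le m.\tag{3}$$

### 2.1 Approximations and Models

As in [3], an approximation must be accurate at every point, not only at a minimum.

**Definition 1 ($\varepsilon$-Approximation)** Problem (1), with $z=(x,y)$, is an $\varepsilon$-approximation of (2) if:

(i) every feasible $x$ of (2) extends to a feasible $z$ with $c^Tz\le f_0(x)$;

(ii) every feasible $z$ satisfies $x\in X$, $f_0(x)\le c^Tz+\varepsilon$, $g_{0,i}(x)\le\varepsilon$ and $|h_{0,i}(x)|\le\varepsilon$ for all $i$.

If (2) is feasible, a global minimum of (1) thus gives a lower bound for (2), together with an $\varepsilon$-feasible point whose cost exceeds that bound by at most $\varepsilon$.

**Definition 2 ($\varepsilon$-Model)** An $\varepsilon$-model of $f:X\to\mathbb R$ is a system of concave quadratic inequalities in $(x,t,y)$ with a compact solution set. The projection of this set onto $(x,t)$ must contain the graph of $f$ and lie in $\{x\in X,\ |t-f(x)|\le\varepsilon\}$.

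Given $\varepsilon$-models of all the functions in (2), replacing each function by its variable $t$ produces an $\varepsilon$-approximation.

### 2.2 Two Counting Lemmas

Hillestad and Jacobsen [11] showed that the convex hull of a compact RCP feasible set is a polytope. The first lemma is a quantitative use of this fact.

**Lemma 1 (Counting Extreme Points)** *Let the $g_i$ be concave and differentiable, not necessarily quadratic, and let the feasible set $S$ of (1) be nonempty and compact. Then $m>N$. If (1) is an $\varepsilon$-approximation of the minimization of $a\|x\|^2$ over $X$, with $a>0$, then*

$$m\ge\tfrac n2\log(a/\varepsilon)-n.$$

*Proof* Linearizing the constraints at a feasible point gives a nonempty polyhedron contained in $S$. It is bounded, so $m>N$.

Suppose that distinct points $z,z'\in S$ have the same active set. By concavity, the active constraints hold at $z+s(z-z')$ for all $s>0$. The others hold for small $s$. Hence $z$ is not an extreme point of $\operatorname{conv}S$, and there are at most $2^m$ extreme points.

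For $w\in X$, minimize $c^Tz-2aw^Tx+a\|w\|^2$ over $S$, choosing an extreme point as minimizer. The minimum is at most $0$ by (i) and at least $a\|x-w\|^2-\varepsilon$ by (ii). Thus $2^m$ cubes of side $2\sqrt{\varepsilon/a}$ cover $X$, and comparing volumes finishes the proof. □

Say that (1) *accepts* $(x,\tau)\in\mathbb R^{n+1}$ if some feasible $z=(x,y)$ has $c^Tz\le\tau$. For $x\in X$, an $\varepsilon$-approximation of $\min_Xf$ accepts $(x,\tau)$ when $\tau\ge f(x)$ and rejects it when $\tau<f(x)-\varepsilon$.

**Lemma 2 (Counting Quadratic RCP Problems)** *Fix $K$ test points in $\mathbb R^{n+1}$, and let $N\ge n$ and $m\ge2N$. The problems of type $\gamma$ with at most $N$ variables and $m$ constraints accept at most*

$$2^{O(mN^\gamma(\Lambda+\log K))}$$

*different subsets of the test points.*

*Proof* Two classical facts are used.

- The resultant of $j+1$ quadratic forms in $j+1$ variables is a polynomial of degree $(j+1)2^j$ in their coefficients. It vanishes if the forms have a common nontrivial zero, and it equals $1$ for the squares of the variables [5, Chapter 3].
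- For a real polynomial $\Psi$ of degree $D\ge1$ on $\mathbb R^P$, the set $\{\Psi\ne0\}$ has at most $6(2D)^P$ connected components [19, Theorem 2].

Append the constraint $c^Tz-\tau\le0$, and pad with unused variables and trivial constraints. A problem then becomes a system of $m+1$ concave quadratics in $(x,\tau,y)$, with $y\in\mathbb R^{N-n}$. Let $\theta\in\mathbb R^P$, $P=O(mN^\gamma)$, list all the coefficients of a system of type $\gamma$ of this size.

Choose one system for each accepted subset. Choose also a cube $Y$ containing a witness $y$ for every test point accepted by each chosen system. From now on, witnesses are required to lie in $Y$.

Subtract $\eta(1+\|(x,\tau,y)\|^2)$ from every quadratic. The quadratics become strictly concave, and accepted points acquire witnesses that satisfy all inequalities strictly. For small $\eta>0$, rejected points remain rejected because $Y$ is compact. These properties persist under small changes of $\theta$.

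Consider a test point, a face of $Y$ of dimension $j$ (possibly $Y$ itself), and $j+1$ of the quadratics. Fix $(x,\tau)$ at the test point, restrict the quadratics to the affine hull of the face, homogenize them, and take the resultant. This is a nonzero polynomial in $\theta$, since the restrictions can be the constant $1$ and the squares of the $j$ free coordinates.

Let $\Psi$ be the product of all these resultants and of the $m+1$ Hessian determinants. Since $j+1\le N\le m/2$, its degree satisfies

$$D\le K\,3^N\binom{m+1}{N}N2^N+(m+1)(N+1).$$

By (3), $\log D=O(\Lambda+\log K)$. After a perturbation, all chosen systems have $\Psi\ne0$. It remains to show that the accepted subset is constant on any component of $\{\Psi\ne0\}$ that contains a chosen system. The Hessians are negative definite throughout such a component.

Rejection of a test point is an open condition on $\theta$. Suppose that the point is accepted. Take a witness $y\in Y$ of largest norm, lying in the relative interior of a face of dimension $j$.

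The gradients of the active constraints along this face span $\mathbb R^j$. Otherwise a nonzero direction $v$ along the face would be orthogonal to all of them. By concavity, both $y\pm sv$ would then be witnesses for small $s$, and one of them would have larger norm.

As $\Psi\ne0$, at most $j$ constraints are active. Their gradients along the face are therefore independent, and a small move within the face makes all inequalities strict. Acceptance is thus an open condition too, and connectedness gives the claim. □

## 3 Functions of Finite Smoothness

For $r>0$, put $\rho=\lceil r\rceil-1$. Let $\mathcal H^r$ consist of the $f\in C^\rho(X)$ whose partial derivatives of orders $0,\dots,\rho$ are bounded by $1$, and whose derivatives of order $\rho$ are Hölder continuous with exponent $r-\rho$ and constant $1$. The Lipschitz case is $r=1$. This section first shows how to store a long table in a small RCP problem, and then encodes members of $\mathcal H^r$ in such tables.

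### 3.1 Integers, Cases and Tables

Fix $N\ge1$, $m\ge2N$ and a number $\Gamma$ with $\log m\le\Gamma\le\Lambda$. Put $\omega=\lceil\log m\rceil$. Call a system of concave quadratic inequalities *admissible* if:

- it has $O(N)$ variables and $O(m)$ constraints;
- it includes bounds of magnitude $2^{O(\Gamma)}$ on all variables;
- its coefficients have $O(\Gamma)$ binary digits on either side of the binary point.

A bounded number of admissible systems together form an admissible system. The following devices are admissible and preserve separability.

*Integers.* The constraints $0\le s\le q-1$ and $(s-j)(j+1-s)\le0$, $j=0,\dots,q-2$, express $s\in\{0,\dots,q-1\}$. An integer of magnitude $2^{O(\Gamma)}$ has $O(N)$ digits in base $\lceil m/N\rceil$, so its integrality costs $O(N)$ variables and $O(m)$ constraints. The same budget pays for $O(N)$ binary variables.

*Cases.* Let $s$ be an integer variable with $O(m)$ values. To impose a concave quadratic inequality $g\le0$ only when $s=j$, write

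$$g-M(s-j)^2\le0,$$

where $M=2^{O(\Gamma)}$ bounds $|g|$ within the variable bounds. A bounded number of inequalities may be imposed in each case. In particular, one can read a table with $O(m)$ entries.

*Products with integers.* Imposing $p=jw$ in case $s=j$ expresses $p=sw$ exactly. By using $O(1)$ digits in base $m$, a bounded variable can be multiplied exactly by an integer variable of magnitude $m^{O(1)}$.

**Lemma 3 (Reading a Long Table)** *Let $T$ be a table of at most $mN^\gamma\lceil\Gamma/\omega\rceil$ integers in $[0,2^\omega)$, indexed from zero. The relation $w=T(a)$ can be expressed by an admissible system of type $\gamma$.*

*Proof* Put $k=\lceil\Gamma/\omega\rceil$, so that $k\le N$ and $k\omega\le3\Gamma$. Pad the table with zeros, and first let $\gamma=2$. Write

$$a=h+k\big(s+m(i+Nj)\big)$$

with integers $0\le h<k$, $0\le s<m$ and $0\le i,j<N$. Introduce binary vectors $u,v$ of length $N$, each with coordinate sum $1$, and set $i=\sum_{l=0}^{N-1}lu_l$ and $j=\sum_{l=0}^{N-1}lv_l$. Define $N\times N$ matrices by

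$$(A_s)_{ij}=\sum_{l=0}^{k-1}2^{\omega l}\,T\big(l+k(s+m(i+Nj))\big).$$

In the case given by the value of $s$, impose

$$\pm(W-u^TA_sv)-N2^{k\omega}\big(\|u\|^2+\|v\|^2-2\big)\le0.\tag{4}$$

These functions are concave because $\|A_s\|\le N2^{k\omega}$. This is the usual diagonal shift for binary variables [10]. Since $u$ and $v$ are coordinate vectors, (4) says that $W=(A_s)_{ij}$.

Introduce integers $0\le W'<2^{k\omega}$ and $0\le w<2^\omega$. In the case given by the value of $h$, impose

$$0\le W-2^{\omega h}(2^\omega W'+w)\le2^{\omega h}-1.$$

Then $2^\omega W'+w=\lfloor W/2^{\omega h}\rfloor$, so $w=T(a)$. Conversely, the correct values satisfy all the constraints.

For $\gamma=1$, omit $j$ and $v$, and replace (4) by the linear equation $W=u^TA_s$. □

### 3.2 The Optimal Trade-Off

Let $\varepsilon^*(N,m,B)$ be the infimum of those $\varepsilon$ for which every problem (2) with functions in $\mathcal H^r$ has an $\varepsilon$-approximation of type $\gamma$ with:

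- at most $N$ variables and $m$ constraints;
- integer coefficients of magnitude less than $2^B$, where $B=\infty$ stands for arbitrary real coefficients.

**Theorem 1 (Optimal Precision for Given Variables, Constraints and Coefficient Length)** *Fix $n$, $r$, $\gamma$ and the number of functions in (2). There is a constant $C$ such that, whenever $N\ge C$, $m\ge2N$ and $C\log m\le B\le\infty$,*

$$C^{-1}Z^{-r/n}\le\varepsilon^*(N,m,B)\le CZ^{-r/n},\qquad Z=mN^\gamma\min\{B,\Lambda\}.\tag{5}$$

*The lower bound already holds for problems whose only constraint is $x\in X$.*

*Proof* For the lower bound, let $\psi$ be a smooth function supported in the interior of $X$ and equal to $1$ at its center. For an integer $J\ge1$, consider the functions

$$c_0J^{-r}\sum_{a\in\{0,\dots,J-1\}^n}s_a\psi(Jx-a),\qquad s_a\in\{0,1\}.$$

They belong to $\mathcal H^r$ for a constant $c_0>0$ independent of $J$. Use the $K=J^n$ test points $(x,0)$ with $x$ the center of a subcube. If $\varepsilon<c_0J^{-r}$, an $\varepsilon$-approximation accepts exactly the test points with $s_a=0$. All $2^K$ subsets therefore occur, and Lemma 2 gives

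$$K=O\big(mN^\gamma(\Lambda+\log K)\big).$$

Write $K=\lambda mN^\gamma\Lambda$. By (3), $\log K\le\log\lambda+4\Lambda$. If $\lambda\ge1$, this yields $\lambda=O(1+\log\lambda)$, so $\lambda$ is bounded. For finite $B$, counting coefficient vectors also gives $K=O(mN^\gamma B)$. Hence $K\le C_1Z$ for some constant $C_1$. Taking the least $J$ with $J^n>C_1Z$ proves the lower bound.

For the upper bound, fix $N,m,\Gamma$ as in Section 3.1 and put $\delta=(mN^\gamma\Gamma)^{-r/n}$. An admissible $O(\delta)$-model of type $\gamma$ will be constructed for any $f\in\mathcal H^r$.

*Encoding.* Let $J$ be the largest power of two with $J^n\le mN^\gamma\lceil\Gamma/\omega\rceil$. Then $J^{-r}\omega^{-r/n}=O(\delta)$. For $a\in\{0,\dots,J-1\}^n$, Taylor expansion gives

$$f\big((a+\xi)/J\big)=P_a(\xi)+J^{-r}R_a(\xi),\qquad\xi\in X.$$

Here $P_a$ has degree at most $\rho$ and coefficients in $[-1,1]$. The derivatives of $R_a$ up to order $\rho$ vanish at $0$, and those of order $\rho$ have Hölder constant at most $1$. Thus $R_a\in C_2\mathcal H^r$ for a constant $C_2$.

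By the theorem of Kolmogorov and Tikhomirov [12], for every integer $\nu\ge1$ the set $C_2\mathcal H^r$ contains $2^\nu$ functions $\phi_0,\dots,\phi_{2^\nu-1}$ such that each of its members is uniformly within $O(\nu^{-r/n})$ of one of them. Take $\nu=\lceil\omega/2\rceil$, and let $\phi_{i(a)}$ approximate $R_a$.

Divide $X$ into subcubes $(e+X)/Q$, where $Q=2^{\lceil\nu/n\rceil}$ and $e\in\{0,\dots,Q-1\}^n$. On subcube $e$, the function $\phi_i$ is within $O(Q^{-r})=O(\omega^{-r/n})$ of a Taylor polynomial $p_{i,e}(\xi)$ with bounded coefficients. Hence

$$\big|f\big((a+\xi)/J\big)-P_a(\xi)-J^{-r}p_{i(a),e}(\xi)\big|=O(\delta),\qquad\xi\in(e+X)/Q.\tag{6}$$

There are only $2^\nu Q^n=O(m)$ pairs $(i,e)$. Since $\delta\ge m^{-4r/n}$, there is an integer $\ell=O(\omega)$ with $2^{-\ell}\le\delta$. Round the coefficients of all $P_a$ and $p_{i,e}$ to $\ell$ binary places, which preserves (6).

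*Decoding.* Introduce integer vectors $a,e$ in the above ranges and $I\in\{0,\dots,2^\ell\}^n$, subject to the linear constraints

$$\xi=Jx-a,\qquad Q\xi-e\in X,\qquad\|\xi-2^{-\ell}I\|_\infty\le2^{-\ell}.$$

These can be satisfied exactly when $x\in X$.

After shifting and scaling, $i(a)$ and the coefficients of $P_a$ occupy $O(1)$ words of $\omega$ bits. They are obtained from $a$ by $O(1)$ applications of Lemma 3, each to a table of length $J^n$. A case distinction on the pair $(i(a),e)$ then supplies the coefficients of $p_{i(a),e}$. A bounded number of products with the entries of $I$ gives

$$\tilde t=P_a(2^{-\ell}I)+J^{-r}p_{i(a),e}(2^{-\ell}I).$$

By (6), every solution has $|\tilde t-f(x)|\le E$, where $E=\Theta(\delta)$ is a power of two. Adding $|t-\tilde t|\le E$ gives an admissible $2E$-model.

*Meeting the budget.* Combine the models of all the functions in (2) and clear denominators. For some constant $C_0$, the result has at most $C_0N$ variables, at most $C_0m$ constraints, and coefficients of magnitude less than $2^{C_0\Gamma}$. Given the budget $(N,m,B)$ of the theorem, apply this construction with

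$$N'=\lfloor N/C_0\rfloor,\qquad m'=\lfloor m/C_0\rfloor,\qquad\Gamma=\min\{B/C_0,\ N'\log(m'/N')\}.$$

For $C\ge C_0$, one has $N'\ge1$, $m'\ge2N'$ and $\Gamma\ge\log m'$. Moreover, $m'(N')^\gamma\Gamma=\Theta(Z)$, which proves (5). □

**Corollary 1 (Optimal Number of Constraints)** *With no restriction on variables or coefficients, the least number of constraints of type $\gamma$ that suffices to $\varepsilon$-approximate every problem (2) with functions in $\mathcal H^r$ is $\Theta(\varepsilon^{-n/((\gamma+2)r)})$.*

*Proof* For the upper bound, take $m=2N$ and $B=\infty$ in Theorem 1. For the lower bound, Lemma 1 shows that a feasible problem with $m$ constraints fits within a budget of $m$ variables and $2m$ constraints. For this budget $Z=2m^{\gamma+2}$. □

### 3.3 Concave-Factorable Problems

**Definition 3 (Factorable Function)** A function is factorable if it is obtained from $x_1,\dots,x_n$ by finitely many affine combinations, products, and compositions with univariate functions, called components. Each component is given on a compact interval whose interior contains the range of its argument over $X$. It has smoothness $r$ if, after rescaling this interval, it is a multiple of a univariate member of $\mathcal H^r$.

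Lipschitz functions extend to larger intervals. The case $r=1$ of the next result therefore contains the setting of [3, Corollary 1].

**Corollary 2 (Optimal Approximation of Concave-Factorable Problems)** *Let each of $f_0$, $g_{0,i}$, $h_{0,i}$ and $-h_{0,i}$ be the sum of a concave function on $\mathbb R^n$ and a factorable function with components of smoothness $r\ge1$. Then (2) has an $\varepsilon$-approximation with*

$$O\big(\varepsilon^{-1/((\gamma+2)r)}\big)$$

*constraints of type $\gamma$, plus one possibly nonquadratic constraint for each concave summand. In the worst case this order is necessary, already for a cost consisting of a single component and no concave summand.*

*Proof* Replace products by squares, using $4ab=(a+b)^2-(a-b)^2$. Replace each component by the univariate $\delta$-model from the proof of Theorem 1, with $m=2N$ and $\Gamma=\Lambda$. The exact values of all subexpressions remain feasible. The components are Lipschitz, so induction over the expression shows that every solution is within $O(\delta)$ of those values. Take $\delta$ to be a small constant multiple of $\varepsilon$.

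If $t$ represents the factorable part of a constraint and $f_{ccv}$ is its concave part, impose $f_{ccv}(x)+t\le0$. For the cost, minimize a bounded variable $s$ subject to $f_{ccv}(x)+t-s\le0$. The lower bound is that of Corollary 1 with $n=1$. □

*Example 1 (A Lipschitz Component)* For $n=r=1$ and $\gamma=2$, Theorem 1 gives the following optimal numbers of constraints:

- $\Theta(1/(\varepsilon L))$ with a fixed, sufficiently large number of variables;
- $\Theta((\varepsilon L)^{-1/3})$ with coefficients of $C'L$ bits, for a sufficiently large constant $C'$;
- $\Theta(\varepsilon^{-1/4})$ with no restriction.

The construction of [3], whose number of variables does not grow with the precision, is thus within a logarithmic factor of the best of its kind. Any polynomial saving requires more variables.

## 4 Analytic and Related Functions

When only about $L$ constraints are available, one cannot afford to approximate every multiplication separately. This section first removes that cost and then applies the result to factorable and to general problems.

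### 4.1 Multiplication with Two Constraints

Let $\Omega$ be a compact set of input vectors. A *program* is a list of functions on $\Omega$ that begins with the input coordinates. Each later entry, or *step*, is one of the following:

- an affine combination of earlier entries;
- a product $u^TAw$, where $A$ is a constant matrix, $u$ and $w$ are vectors of earlier entries, and $\|u\|^2$ coincides on $\Omega$ with an earlier entry $\sigma$.

A product is *scalar* if $u$ has one coordinate.

**Lemma 4 (Running a Program at Any Precision)** *For a program with $s$ steps and any $\eta>0$, there are $2s$ concave quadratic inequalities, with one variable per entry, having the following property. For every input in $\Omega$, the exact values form a solution, and every solution is coordinatewise within $\eta$ of them. If all products are scalar, $O(s)$ separable inequalities with $O(s)$ additional variables suffice.*

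*Proof* Use induction on $s$. If the last step is affine, impose it as an equality and realize the earlier steps precisely enough. If it is $p=u^TAw$, impose

$$\pm(p-u^TAw)\le\delta\|Aw\|^2+\frac{\|u\|^2-\sigma}{4\delta}\tag{7}$$

with $\delta>0$. These are concave constraints, since they can be written as

$$\pm p+\frac{\sigma}{4\delta}-\delta\Big\|Aw\pm\frac{u}{2\delta}\Big\|^2\le0.$$

The exact values satisfy them.

First choose $\delta$ so that $\delta\|Aw\|^2\le\eta/3$ whenever $w$ is within $1$ of its exact value. Then realize the earlier steps to a precision $\eta'\le\min\{1,\eta\}$ so small that the last term of (7) is at most $\eta/3$ and $u^TAw$ is within $\eta/3$ of its exact value. Both choices can be made uniformly on the compact set $\Omega$. By (7), $p$ is within $\eta$ of its exact value.

For a scalar product, introducing two variables equal to $Aw\pm u/(2\delta)$ makes the constraints separable. □

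Call $a$ *certified* if both $a$ and $a^2$ appear in the program. A certified quantity can multiply any entry in one scalar step. Three further rules will be used.

**R1.** If $a$ and $a'$ are certified, their product and any affine combination of them can be certified in $O(1)$ steps, with scalar products only. Indeed, $(aa')^2=a\cdot(a\cdot a'^2)$, and the square of an affine combination is affine in $a,a',a^2,aa',a'^2$.

**R2.** An affine function $\xi=\alpha_0+\alpha^Tb$ of $\ell$ binary inputs can be certified in $O(1)$ steps, because $\|b\|^2=\sum_jb_j$ and $\xi^2=\alpha_0\xi+b^T\alpha\,\xi$. With scalar products only, $O(\ell)$ steps suffice, since $b_j^2=b_j$.

**R3.** A polynomial $p$ of degree less than $d$ in a certified $a$ can be certified in $O(\sqrt d)$ steps. Following Paterson and Stockmeyer [14], put $q=\lceil\sqrt d\rceil$ and compute $a,a^2,\dots,a^{2q}$, which certifies $a^q$. Evaluate $p$ by Horner's rule in $a^q$, with coefficients affine in $a,\dots,a^{q-1}$. Apply the same method to $p^2$.

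### 4.2 Factorable Problems with Analytic Components

The original variables are discretized once, by the $2n\ell+2n+1$ separable concave constraints

$$0\le b_{ij}\le1,\qquad\sum_{i,j}b_{ij}(1-b_{ij})\le0,\qquad\xi_i\le x_i\le\xi_i+2^{-\ell},\tag{8}$$

where $\xi_i$ abbreviates $\sum_{j=1}^\ell2^{-j}b_{ij}$. They force $b$ to be binary and can be satisfied exactly when $x\in X$.

**Theorem 2 (A Leading Term Independent of the Expressions)** *Let the functions in (2) be factorable, with components analytic on neighborhoods of their intervals. Then (2) has a quadratic $\varepsilon$-approximation with*

$$m\le nL+O(\sqrt L).$$

*For polynomial problems, the remainder is $O(1)$. For $f_0=\|x\|^2$ with no constraints other than $x\in X$, every $\varepsilon$-approximation has $m\ge nL/2-n$.*

*Proof* Choose $\ell=L/2+O(1)$ so that, under (8), every function $f$ in (2) satisfies

$$|f(x)-f(\xi)-\nabla f(\xi)^T(x-\xi)|\le\varepsilon/4.$$

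The constraints (8) number $nL+O(1)$ and are shared by all the functions. Let $\Omega$ be their solution set.

By the chain rule, the partial derivatives of $f$ are again factorable with analytic components. By Bernstein's theorem [18, Chapter 8], a function analytic near a compact interval is approximated there within $\delta$ by a polynomial of degree $O(\log(1/\delta))$. Replace all components by such polynomials, with $\delta$ a small constant multiple of $\varepsilon$. All arguments remain in their intervals, and $f(\xi)+\nabla f(\xi)^T(x-\xi)$ changes by at most $\varepsilon/8$.

Rule R2 certifies the $\xi_i$. Rules R1 and R3 certify the modified values of $f(\xi)$ and $\partial_if(\xi)$ in $O(\sqrt L)$ steps, or in $O(1)$ steps for polynomial problems. The products with $x_i-\xi_i$ and the final sum take $O(1)$ more.

Lemma 4 with $\eta=\varepsilon/8$ now gives a variable $\tilde t$ that is always within $\varepsilon/2$ of $f(x)$. Adding $|t-\tilde t|\le\varepsilon/2$ gives an $\varepsilon$-model. The lower bound is Lemma 1. □

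*Example 2 (A Trigonometric Cost)* The minimization of $(\sin x_1)(-x_1+0.3x_2)$ over a box is Example 4 of [3], where three piecewise-concave approximations are used. After rescaling the box, Theorem 2 gives $2L+O(\sqrt L)$ constraints in total.

### 4.3 Problems without Factorability

Fix $\mu,\kappa>0$. Let $\mathcal A^\mu$ consist of the functions $f:X\to[-1,1]$ that, for every integer $d\ge1$, are uniformly within $\exp(-\kappa d^{1/\mu})$ of a polynomial of degree less than $d$ in each variable. Every function analytic near $X$ is a multiple of a member of $\mathcal A^1$ for some $\kappa$. This is the class meant by "analytic" in Section 1. Values $\mu>1$ accommodate Gevrey functions.

**Theorem 3 (Optimal Number of Constraints for Analytic and Related Classes)** *The least number of constraints of type $\gamma$ that suffices to $\varepsilon$-approximate every problem (2) with functions in $\mathcal A^\mu$ is*

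$$\Theta(L^\beta),\qquad\beta=\max\Big\{1,\ \frac{\mu n+1}{\gamma+2}\Big\}.$$

*Proof* Let $T_a$ denote the Chebyshev polynomials shifted to $[0,1]$, and let $T_\alpha(x)=\prod_iT_{\alpha_i}(x_i)$. Consider a polynomial of degree less than $d$ in each variable. By discrete orthogonality, its coefficients in this basis are bounded by $2^n$ times its largest absolute value on the $d^n$ tensor Chebyshev nodes.

*Lower bound.* Suppose that $m$ constraints suffice. The class contains $a\|x\|^2$ for some $a>0$, so Lemma 1 gives $L=O(m)$.

Let $d=\lfloor(c_0L)^\mu\rfloor$, with $c_0>0$ so small that $\exp(-\kappa d^{1/\mu})\ge\varepsilon^{1/3}$. Consider the polynomials

$$\sum_{\alpha\in\{0,\dots,d-1\}^n}c_\alpha T_\alpha,\qquad c_\alpha\in(3\cdot2^n\varepsilon)\mathbb Z\cap[0,\sqrt\varepsilon].$$

They are bounded by $d^n\sqrt\varepsilon\le\varepsilon^{1/3}$ and hence belong to $\mathcal A^\mu$. The logarithm of their number is $\Theta(L^{\mu n+1})$.

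Any two of them differ by at least $3\varepsilon$ at some node. Their approximations therefore accept different subsets of the test points $(x,\tau)$, where $x$ is a node and $\tau\in\varepsilon\mathbb Z\cap[-2,2]$. There are $2^{O(L)}$ such points. By Lemma 1, Lemma 2 applies with $m$ variables and $2m$ constraints. It yields

$$L^{\mu n+1}=O\big(m^{\gamma+1}(m+L)\big)=O(m^{\gamma+2}).$$

Together with $L=O(m)$, this proves the lower bound.

*Reduction to trilinear forms.* Let $f\in\mathcal A^\mu$. Choose a polynomial $F$ within $\varepsilon/4$ of $f$, of degree less than $d=2^p=\Theta(L^\mu)$ in each variable. Its Chebyshev coefficients are $O(1)$ and its Lipschitz constant is $L^{O(1)}$. Impose (8) with $\ell=\lceil2L\rceil$.

It suffices to produce a variable $\tilde t$ within $L^{O(1)}2^{-\ell}$ of $F(\xi)$. For small $\varepsilon$ this variable is within $\varepsilon/2$ of $f(x)$, and adding $|t-\tilde t|\le\varepsilon/2$ gives an $\varepsilon$-model.

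Define $np$ quantities $y_{ij}\in[0,1]$, $0\le j<p$, by

$$y_{i0}=\xi_i,\qquad y_{i,j+1}=(2y_{ij}-1)^2.$$

Then $T_{2^j}(\xi_i)=2y_{ij}-1$. Use the identity $T_{2^j+a}=2T_{2^j}T_a-T_{2^j-a}$ for $0<a<2^j$. By induction, each $T_a(\xi_i)$ with $a<2^j$ is a multilinear polynomial in $y_{i0},\dots,y_{i,j-1}$ whose coefficients have absolute sum at most $7^j$. Thus $F(\xi)$ is multilinear in the $y_{ij}$, with absolute coefficient sum $L^{O(1)}$. The positive and negative terms can be evaluated separately, so assume that the coefficients are nonnegative.

Let $Q$ be a power of two in $[L^\beta,2L^\beta)$. Distribute the $y_{ij}$ among four groups, first filling three groups of capacities $\log Q$, $(\gamma-1)\log Q$ and $\log Q$. Let $u,v,w,\zeta$ list the multilinear monomials of the four groups, an empty group having the single monomial $1$. Then

$$F(\xi)=\sum_{h=0}^{H-1}\zeta_hD_h,\qquad D_h=\sum_{i,j,k}c_{ijkh}u_iv_jw_k,\tag{9}$$

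where $H=\max\{1,d^n/Q^{\gamma+1}\}=O(Q/L)$ by the choice of $\beta$.

Each monomial is the product of a shorter one and a variable, so R1 and R2 certify all of them in $O(Q)$ steps. Any one trilinear form in certified vectors of these lengths takes $O(Q)$ further steps, when written as $\sum_kw_k(u^TA_kv)$. If $\gamma=1$, then $v=(1)$ and only scalar products are needed.

If $\beta=1$, then $H=O(1)$, and Lemma 4 finishes the proof.

*Evaluating all the forms at once.* Let $\beta>1$. The $H$ forms will be rounded and packed into one integer, as in Kronecker substitution. Rounding every entry of $u,v,w$ would cost too many bits, so only a few factors are rounded.

Since $np=O(\log L)$, the first three groups can be divided into a bounded total number $k_0$ of subgroups, each having at most $L^{\beta-1}$ monomials. For every monomial $\pi$ of every subgroup, introduce $\ell$ new binary inputs representing a number $\tilde\pi\in2^{-\ell}\{0,\dots,2^\ell-1\}$. This takes $O(Q)$ bits, and R2 certifies all the $\tilde\pi$ in $O(Q)$ steps.

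Each entry of $u,v,w$ is a product of subgroup monomials. Replace these factors by the $\tilde\pi$ to obtain $\tilde u,\tilde v,\tilde w$, which R1 certifies in $O(Q)$ steps. Round the coefficients in (9) down to multiples of $2^{-\ell}$, and let $\tilde D_h$ be the resulting forms in $\tilde u,\tilde v,\tilde w$.

For every choice of the inputs, $2^{(k_0+1)\ell}\tilde D_h$ is an integer in $[0,2^R)$, for a fixed integer $R=O(L)$. Consequently,

$$V=\sum_{h=0}^{H-1}2^{Rh}\,2^{(k_0+1)\ell}\tilde D_h$$

is an integer with at most $RH=O(Q)$ bits. It is also a single trilinear form in $\tilde u,\tilde v,\tilde w$, so it takes $O(Q)$ steps.

Introduce $RH$ more binary inputs, representing an integer $V'$. Let $D'_h$ be its $h$th digit in base $2^R$, divided by $2^{(k_0+1)\ell}$. This is a linear function of the new inputs. The program ends by computing $\sum_h\zeta_hD'_h$ in $O(H)$ steps.

Enforce the binary restrictions on the new inputs as in (8), and apply Lemma 4 with $\eta=2^{-\ell}\le1/4$. On the variables representing the corresponding entries, impose the linear constraints

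$$|\tilde\pi-\pi|\le2^{-\ell}\ \text{ for all }\pi,\qquad V=V'.\tag{10}$$

The whole system has $O(Q)$ constraints of type $\gamma$. Every $x\in X$ extends to a solution, by choosing the correct bits and the exact values of the program.

Conversely, take any solution. By (10), the exact values for its input satisfy $|\tilde\pi-\pi|\le3\cdot2^{-\ell}$ and $|V-V'|\le1/2$. Both $V$ and $V'$ are integers, so they are equal, and $D'_h=\tilde D_h$ for every $h$. Finally, $|\tilde D_h-D_h|\le L^{O(1)}2^{-\ell}$. The output variable is therefore within $L^{O(1)}2^{-\ell}$ of $F(\xi)$, as required. □

In particular, for $n\le3$, general analytic problems need no more quadratic constraints, in order of magnitude, than the single function $\|x\|^2$. This fails for $n\ge4$.

## 5 Concluding Remarks: Size and Solution Effort

The approximations above can be passed to the active-set method of [3]. When feasible, they have compact feasible sets whose convex hulls are polytopes. An arbitrarily small generic change of the cost then makes the global minimum unique, which gives the regularity that the method requires.

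A small formulation need not be quick to solve, because the number of active sets can be exponential in its size. Coefficient magnitude is a second limitation. Theorem 1 shows that the rate in Corollary 1 cannot be attained with integer coefficients of logarithmic length. No bound on the coefficients is claimed in Section 4, where the parameters $\delta$ of Lemma 4 may be extremely small. Apart from Lemma 1, the lower bounds apply only to quadratic constraints.

Two questions are left open. One is the best leading constant in Theorem 2, which lies between $n/2$ and $n$. The other is the counterpart of the trade-off (5) for the classes $\mathcal A^\mu$.
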